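# Convergence of the Inexact Bregman Proximal Gradient Algorithm beyond Polyhedral Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence of the iterates of the Bregman proximal gradient algorithm for general convex problems is known under Bregman's boundary continuity condition. Pauwels has shown that, on a compact domain, this condition holds only for polytopes. We remove the condition and replace it by a geometric inequality on the domain. The inequality holds for every set defined by finitely many convex analytic constraints, for every planar convex set, and for the second-order cone. On such domains the inexact algorithm converges for every continuous, strictly convex Legendre kernel with bounded level sets and every convex objective that has a minimizer. On a product of two sets that are not locally polyhedral, the inequality is also necessary, whatever the kernel. In particular, no such kernel guarantees convergence on a product of two second-order cones.

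## 1. Introduction

Let $S\subset\mathbb R^d$ be a nonempty open convex set and $C=\overline S$. The problem studied here is

$$\Psi^*=\inf\{\Psi(x):=f(x)+g(x)\ :\ x\in C\},\tag{1}$$

where $\Psi$ is convex and $g$ is differentiable on $S$. Given a function $h$ on $C$, put

$$D_h(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle .$$

The Bregman proximal gradient (BPG) algorithm, or NoLips, of Bauschke, Bolte and Teboulle [2] is

$$x^n=\operatorname*{argmin}_{u\in C}\Big\{f(u)+\langle\nabla g(x^{n-1}),u\rangle+\frac1{\lambda_n}D_h(u,x^{n-1})\Big\}.\tag{2}$$

Kabbadj [1] rewrote (2) as a proximal step for $\Psi$ with the kernel $h_n=h-\lambda_ng$. He introduced the inexact version

$$x^n\in S\cap\operatorname{dom}\Psi,\qquad \frac{\nabla h_n(x^{n-1})-\nabla h_n(x^n)}{\lambda_n}\in\partial_{\varepsilon_n}\Psi(x^n),\tag{3}$$

and proved that $\{x^n\}$ converges to a solution. His proof, like the classical theory [3–5] and the inexact theory of Yang and Toh [6], depends on the condition

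$$x^n\in S,\quad x^n\to u\in C\quad\Longrightarrow\quad D_h(u,x^n)\to0.\tag{B}$$

Pauwels [7] showed that (B) is incompatible with a curved boundary, and pointed out that other domains require a different argument. This paper gives such an argument and determines exactly how far it extends on product domains.

We write $\partial_\varepsilon$ for the $\varepsilon$-subdifferential, $d_Q$ for the Euclidean distance to a set $Q$, and $a_+=\max\{a,0\}$. A closed convex set is *locally polyhedral* if its intersection with every closed cube is a polytope or is empty. The solution set of (1) is $X$, and $t_n=\lambda_1+\dots+\lambda_n$.

## 2. Preliminary

We first recall what is known about the convergence of (3).

*Definition 1.* A function $h:C\to\mathbb R$ is a *kernel* on $C$ if:

- (K1) $h$ is continuous and strictly convex on $C$, and differentiable on $S$;
- (K2) $\|\nabla h(x_i)\|\to\infty$ whenever $x_i\in S$ tends to a boundary point of $S$;
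- (K3) $\{y\in S: D_h(u,y)\le r\}$ is bounded for all $u\in C$ and $r\ge0$.

These properties are among those used in [1]. Condition (K3) is automatic if $C$ is bounded or $h$ is strongly convex.

*Assumption 1.*

- (i) $h$ is a kernel on $C$.
- (ii) $g$ is continuous on $C$ and differentiable on $S$, and $Lh-g$ is convex on $S$ for some $L>0$.
- (iii) $\Psi$, extended by $+\infty$ outside $C$, is proper, convex and lower semicontinuous, and $X\neq\emptyset$.

Neither $f$ nor $g$ has to be convex. The existence of sequences satisfying (3) is treated in [1], and our statements apply to any such sequence.

**Theorem 1** (see [1, Theorems 3 and 5]). *In addition to Assumption 1, suppose that (B) holds and that $g$ is continuously differentiable on $C$. Let $0<\lambda_n\le\bar\lambda<1/L$ be constant, or nondecreasing if $g$ is convex. Suppose that either $\sum\lambda_n\varepsilon_n<\infty$, or $\lambda_n\varepsilon_n\le\sigma D_{h_n}(x^n,x^{n-1})$ for a fixed $\sigma<1$. Then $\Psi(x^n)\to\Psi^*$ and $\{x^n\}$ converges to a point of $X$.*

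**Theorem 2** (see [7, Theorem 1]). *Let $h$ be a kernel on a compact set $C$. Then (B) holds if and only if $C$ is a polytope.*

Without (B), the standard arguments give convergence when the solution is unique or when some solution lies in $S$. For second-order and symmetric cones, Pan and Chen [8, 9] obtain boundedness of proximal iterates and optimality of their cluster points. The recent convergence theorems of Chen and So [10] and of Chen, Fan and So [11] allow nonconvex objectives. However, they require a Kurdyka–Łojasiewicz-type inequality and a separable kernel, whose domain is a box. Finally, by an example of Bolte and Pauwels [12, Corollary 10], strict convexity in (K1) cannot be assumed on $S$ alone, even for a square.

We improve Theorem 1 in three respects.

1. **Condition (B) is removed.** It is replaced by an inequality (M) that involves only $C$ and holds for many curved domains (Proposition 1 and Theorem 3). No growth condition or analyticity is imposed on $\Psi$.
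2. **The new condition is sharp.** If $C$ is a product of two sets that are not locally polyhedral, then for each kernel, (M) is necessary and sufficient for convergence on all convex problems (Theorem 4).
3. **More parameters are allowed.** The steps may vary and tend to zero even when $g$ is nonconvex. The two error criteria may be combined, and $\sigma=1$ is permitted.

## 3. Main Results

This section introduces the geometric condition and the convergence principle that it yields. We begin with two standard facts.

**Lemma 1.** *Let $h$ be a kernel.*

- *(i) If $u^n\in C$ and $y^n\in S$ are bounded and $D_h(u^n,y^n)\to0$, then $u^n-y^n\to0$.*
- *(ii) If $u\in S$, then $\{y\in S:D_h(u,y)\le r\}$ is a compact subset of $S$.*

*Proof.* (i) Convexity gives $D_h(u,y)\ge h(u)+h(y)-2h\big(\frac{u+y}2\big)$. Pass to convergent subsequences and use (K1).

(ii) For $y$ in this set and $w$ in a fixed small ball, $D_h(u+w,y)\ge0$ gives $\langle\nabla h(y),w\rangle\le h(u+w)-h(u)+r$. So $\nabla h$ is bounded on the set, and (K2) and (K3) give the claim. □

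*Definition 2.* For a closed convex set $C$ and $p,m\in C$, let

$$\kappa_C(p,m)=\inf\Big\{\tau>0:\ m+\frac{x-p}{\tau}\in C\ \text{ for all }x\in C\text{ sufficiently near }p\Big\}.\tag{4}$$

We consider the following two conditions, each required for all $p,q\in C$ with $m=(p+q)/2$:

$$\kappa_C(p,m)\le1,\tag{N}$$

$$\kappa_C(p,m)+\kappa_C(q,m)\le2.\tag{M}$$

Thus $\kappa_C(p,m)$ is the factor by which the part of $C$ near $p$ must be shrunk in order to fit into $C$ at $m$. By convexity, every $\tau>\kappa_C(p,m)$ is admissible in (4). One always has $\kappa_C(p,p)\le1$ and $\kappa_C(p,\frac{p+q}2)\le2$. Clearly (N) implies (M).

Condition (N) relaxes a notion studied by Akemann, Shell and Weaver [13, 14]. They call $C$ *locally nonconical* if $\tau=1$ itself is admissible at every midpoint. Planar convex sets, strictly convex sets and zonoids are locally nonconical [13], so they satisfy (N).

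**Proposition 1.**

- *(i) Condition (N) is preserved by finite intersections, finite products and affine preimages. Condition (M) is preserved by affine preimages and by intersection with a polyhedron. Locally polyhedral sets satisfy (N).*
- *(ii) If $c_1,\dots,c_l$ are convex and real analytic on $\mathbb R^d$, then $\{x:c_i(x)\le0,\ i=1,\dots,l\}$ satisfies (N).*
- *(iii) If $B$ is compact, convex and satisfies (N), then the cone $K=\{\omega(1,b):\omega\ge0,\ b\in B\}$ satisfies (M).*

*Proof.* (i) By (4), $\kappa_{C\cap C'}\le\max\{\kappa_C,\kappa_{C'}\}$, and $\kappa_{T^{-1}C}(p,m)\le\kappa_C(Tp,Tm)$ for affine $T$. A product is an intersection of preimages. For a half-space, either the midpoint $m$ is interior, or $p$ and $m$ both lie on the bounding hyperplane. In both cases $\kappa(p,m)=0$. Since (4) is local, all the claims follow.

(ii) By (i), it is enough to treat one function $c$ and $p\ne q$. If $c(m)<0$, then $m$ is interior and $\kappa(p,m)=0$. Otherwise $c$ vanishes on $[p,q]$, and hence on the whole line through $p$ and $q$. A closed convex set containing a line is invariant under translation along it. So $\tau=1$ is admissible.

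(iii) Let $p,q\in B$. Composing homotheties gives $\kappa_B(p,m')\le\kappa_B(p,m)\kappa_B(m,m')$ when both factors are finite. By (N) and induction, $\kappa_B(p,q+2^{-j}(p-q))\le1$ for all $j\ge0$. The set $\{b:\kappa_B(p,b)\le1\}$ is convex, so

$$\kappa_B(p,(1-s)p+sq)\le1\qquad(0\le s<1).\tag{5}$$

Identify $B$ with $\{1\}\times B$. Let $\omega(x)$ be the first coordinate of $x$, and put $\hat x=x/\omega(x)$. Now take $p\neq q$ in $K$, with midpoint $m$. It suffices to prove

$$\kappa_K(p,m)\le\omega(p)/\omega(m),$$

because $\omega(p)+\omega(q)=2\omega(m)$. This is clear if $p=0$. Otherwise fix $0<t<\omega(m)/\omega(p)$. For $x\in K$ near $p$ we have

$$m+t(x-p)=\omega'\,[\,b+\theta(\hat x-\hat p)\,],$$

where

$$\omega'=\omega(m)+t(\omega(x)-\omega(p)),\qquad\theta=\frac{t\,\omega(x)}{\omega'},\qquad b=\hat p+\frac{\omega(m)}{\omega'}(\hat m-\hat p).$$

As $x\to p$, we have $\omega'\to\omega(m)>0$, $b\to\hat m$ and $\lim\theta<1$. By (5), there is a fixed $b'\in B$ with $\kappa_B(\hat p,b')\le1$ such that $b\in[\hat p,b']$ for $x$ near $p$; if $\hat m=\hat p$, take $b'=\hat p$. For $x$ near $p$, both $\hat p+\theta(\hat x-\hat p)$ and $b'+\theta(\hat x-\hat p)$ lie in $B$. Hence so does $b+\theta(\hat x-\hat p)$. □

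*Example 1.* The second-order cone $\mathcal L^k=\{(\omega,b)\in\mathbb R\times\mathbb R^{k-1}:\|b\|\le\omega\}$ satisfies (M). For $k\ge3$ it does not satisfy (N). Indeed, take $p=(1,b)$ and $x=(1,b')$ with distinct unit vectors $b,b'$, and take $q=0$. Then $p/2+(x-p)/\tau\notin\mathcal L^k$ for $\tau<2$, so $\kappa(p,p/2)=2$.

The next lemma takes the place of Opial's lemma [15]. The usual proof uses (B) to show that the limiting distance $\Delta$ vanishes at a cluster point. We instead compare its values at different points. A related translation argument is used in [13, Theorem 3] to prove continuity of minimal-norm sections.

**Lemma 2.** *Let $h_n$ be convex on $C$ and differentiable on $S$. Suppose that $h_n$ converges, uniformly on bounded subsets of $C$, to a continuous strictly convex function $h_\infty$. Let $X\subset C$ be convex, and suppose that the inequality (M) holds for all $p,q\in X$. Let $\{x^n\}\subset S$ be bounded, with all its cluster points in $X$. If*

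$$\Delta(u)=\lim_nD_{h_n}(u,x^n)$$

*exists and is finite for every $u\in X$, then $\{x^n\}$ converges.*

*Proof.* Let $\ell_n=h_n-D_{h_n}(\cdot,x^n)$ be the tangent affine function of $h_n$ at $x^n$. Then $\ell_n\le h_n$ on $C$, and $\ell_n\to h_\infty-\Delta$ on $X$. So $h_\infty-\Delta$ is affine on $X$, and $\Delta$ is nonnegative and strictly convex.

Suppose that $p\ne q$ are cluster points. Let $m$ be their midpoint and let $\tau>\kappa_C(p,m)$. Along a subsequence with $x^n\to p$, the points $y^n=m+(x^n-p)/\tau$ eventually lie in $C$ and tend to $m$. Therefore

$$\ell_n(m)+\frac{h_n(x^n)-\ell_n(p)}{\tau}=\ell_n(y^n)\le h_n(y^n).$$

In the limit, $h_\infty(m)-\Delta(m)+\Delta(p)/\tau\le h_\infty(m)$. Hence

$$\Delta(p)\le\kappa_C(p,m)\,\Delta(m).\tag{6}$$

Add the same inequality for $q$ and use (M). We get $\Delta(p)+\Delta(q)\le2\Delta(m)$, which contradicts strict convexity. □

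## 4. Analysis of the Inexact Algorithm

*Assumption 2.*

- (i) $0<\lambda_n\le\bar\lambda<1/L$, $\ \sum\lambda_n=\infty$, and $\sum(\lambda_{n+1}/\lambda_n-1)_+<\infty$.
- (ii) $\lambda_n\varepsilon_n\le D_{h_n}(x^n,x^{n-1})+\beta_n$, where $\beta_n\ge0$ and $\sum\beta_n<\infty$.

Every monotone sequence in $(0,\bar\lambda]$ with divergent sum satisfies (i). Both error criteria of Theorem 1 imply (ii). We put

$$\lambda_0=\lambda_1,\qquad\mu=1-\bar\lambda L,\qquad A_n(u)=D_{h_n}(u,x^n).$$

The following estimate combines the basic inequality of [1] with the usual treatment of variable kernels, as in [16].

**Lemma 3.** *Under Assumptions 1 and 2, $\{\lambda_n\}$ converges and $A_n(u)\ge\mu D_h(u,x^n)$. Moreover, there is a summable sequence $\eta_n\geq 0$ such that, for all $u\in\operatorname{dom}\Psi$,*

$$A_n(u)+\lambda_n(\Psi(x^n)-\Psi(u))\le(1+\eta_n)A_{n-1}(u)+\beta_n.\tag{7}$$

*Proof.* By continuity, $Lh-g$ is convex on $C$. So $D_g\le LD_h$ and $D_{h_n}\ge\mu D_h$. The increases of $\{\lambda_n\}$ are summable by Assumption 2(i). Since $\lambda_n>0$, so are the decreases, and $\{\lambda_n\}$ converges.

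If $\lambda_n\ge\lambda_{n-1}$, then

$$D_{h_n}=\frac{\lambda_n}{\lambda_{n-1}}D_{h_{n-1}}-\Big(\frac{\lambda_n}{\lambda_{n-1}}-1\Big)D_h\le\frac{\lambda_n}{\lambda_{n-1}}D_{h_{n-1}}.$$

Otherwise

$$D_{h_n}=D_{h_{n-1}}+(\lambda_{n-1}-\lambda_n)D_g\le\Big(1+\frac L\mu(\lambda_{n-1}-\lambda_n)\Big)D_{h_{n-1}}.$$

Thus $D_{h_n}\le(1+\eta_n)D_{h_{n-1}}$ with $\sum\eta_n<\infty$. By (3) and the three-point identity [5],

$$\lambda_n(\Psi(x^n)-\Psi(u))\le D_{h_n}(u,x^{n-1})-D_{h_n}(u,x^n)-D_{h_n}(x^n,x^{n-1})+\lambda_n\varepsilon_n.$$

Assumption 2(ii) now gives (7). □

**Theorem 3** (global convergence). *Let $\{x^n\}$ satisfy (3) under Assumptions 1 and 2. Suppose that $C$ satisfies (M), or only that the inequality (M) holds for $p,q\in X$. Then:*

- *(a) $\{x^n\}$ converges to a point of $X$.*
- *(b) $\min_{1\le k\le n}\Psi(x^k)-\Psi^*=o(1/t_n)$. If $\inf\lambda_n>0$, then $\Psi(x^n)\to\Psi^*$.*
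- *(c) If $\beta_n=0$ for all $n$, then $\Psi(x^n)$ is nonincreasing and $\Psi(x^n)-\Psi^*=o(1/t_n)$.*

*Proof.* Let $\pi_n=\prod_{k\le n}(1+\eta_k)$, which increases to a finite limit $\pi$. For $u\in X$, (7) shows that $A_n(u)/\pi_n+\sum_{k>n}\beta_k$ decreases at step $n$ by at least $\lambda_n(\Psi(x^n)-\Psi^*)/\pi$. Hence $A_n(u)$ converges, and

$$\sum\lambda_n(\Psi(x^n)-\Psi^*)<\infty.\tag{8}$$

By (K3), $\{x^n\}$ is bounded.

(a) We first show that every cluster point is optimal. Fix $\delta>0$. By (8), $\Psi(x^n)\le\Psi^*+\delta$ for infinitely many $n$. For large $n$, let $\nu=\nu(n)$ be the last such index with $\nu\le n$. Then $\nu(n)\to\infty$.

For $\nu<k\le n$ we have $\Psi(x^k)\ge\Psi(x^\nu)$. Apply (7) at these indices with $u=x^\nu$, starting from $A_\nu(x^\nu)=0$. This gives

$$\mu D_h(x^\nu,x^n)\le A_n(x^\nu)\le\pi\sum_{k>\nu}\beta_k\longrightarrow0.$$

By Lemma 1(i), $x^n-x^{\nu(n)}\to0$. Lower semicontinuity gives $\Psi\le\Psi^*+\delta$ at every cluster point. As $\delta$ is arbitrary, all cluster points lie in $X$.

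Let $\lambda_\infty=\lim\lambda_n$. The convex functions $h_n$ converge, uniformly on bounded subsets of $C$, to

$$h_\infty=(1-\lambda_\infty L)h+\lambda_\infty(Lh-g).$$

This function is continuous and strictly convex, so Lemma 2 applies.

(b) The second claim follows from (8). The sequence $\gamma_n=\min_{1\le k\le n}\Psi(x^k)-\Psi^*$ decreases to $0$, and $\sum\lambda_n\gamma_n<\infty$. For $n>N$,

$$t_n\gamma_n\le t_N\gamma_n+\sum_{k>N}\lambda_k\gamma_k.$$

Let $n\to\infty$ and then $N\to\infty$.

(c) Take $u=x^{n-1}$ in (7) and use (b). □

*Remark 1.* Suppose that $f$ and $g$ are both convex and that $0<\lambda_n\le1/L$. Then the exact iteration (2) satisfies (7) with $A_n(u)=D_h(u,x^n)$ and $\eta_n=\beta_n=0$ [2, Lemma 5]. The same proof, with Lemma 2 applied to $h$, then gives convergence for arbitrary steps in $(0,1/L]$ with $\sum\lambda_n=\infty$.

## 5. Necessity of the Geometric Condition

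**Theorem 4.** *Let $C=C_1\times C_2$, where $C_1,C_2$ are closed convex sets with nonempty interiors $S_1,S_2$, and neither is locally polyhedral. Let $h$ be any kernel on $C$, separable or not. The following are equivalent.*

- *(a) $C_1$ and $C_2$ satisfy (N).*
- *(b) $C$ satisfies (M).*
- *(c) Every sequence satisfying (3) under Assumptions 1 and 2 converges.*
- *(d) For every Lipschitz convex $F:\mathbb R^d\to\mathbb R$ that attains its minimum on $C$, and every $z^0\in S$, the sequence*

$$z^n=\operatorname*{argmin}_{u\in C}\{F(u)+D_h(u,z^{n-1})\}\tag{9}$$

*converges.*

Proposition 1 gives (a)⇒(b), and Theorem 3 gives (b)⇒(c). For (c)⇒(d), take $g=0$, $L=1/2$, $\lambda_n=1$ and $\varepsilon_n=0$. It remains to disprove (d) when one factor, say $C_1$, violates (N).

We write $D=D_h$ and regard the two factor spaces as orthogonal subspaces of $\mathbb R^d$. We construct a sequence that approaches a segment of solutions alternately through the first and the second factor, while its Bregman distance from the midpoint stays large. These two kinds of approach will be incompatible with a single limit. Making a turn by many small steps at a small total loss is an idea familiar from Hundal's counterexample [17].

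### 5.1. Geometric setting

**Lemma 4.** *After a translation, there are $e\ne0$, $t\in(0,1)$ and sequences $a_i\to0$, $b_i\to0$ such that*

$$\pm e\in C_1,\quad e+a_i\in S_1,\quad ta_i\notin C_1,\qquad 0\in C_2,\quad b_i/2\in S_2,\quad b_i\notin C_2.$$

*Proof.* Choose $p,q\in C_1$, with midpoint $m$, and $t$ such that $1<1/t<\kappa_{C_1}(p,m)$. Then $p\neq q$. Translate so that $m=0$, and put $e=p$. By (4), there are $a_i\to0$ with $e+a_i\in C_1$ and $ta_i\notin C_1$. As $C_1$ is closed, a small perturbation achieves $e+a_i\in S_1$.

For $C_2$ we use accumulating extreme points, as in [7]. For some cube $P$, the set $C_2\cap P$ has extreme points $y_i\to y$ with $y_i\neq y$. For large $i$ we have $2y_i-y\in P$, so extremality gives $2y_i-y\notin C_2$. Translate so that $y=0$, move $y_i$ slightly into $S_2$, and put $b_i=2y_i$. □

*Remark 2.* The second half of the proof applies to any domain $C$ that is not locally polyhedral. By [7, Lemma 1], $D(0,\cdot)$ is unbounded on each set $[0,b_i]\cap S$, so (B) fails. Thus (B) forces $C$ to be locally polyhedral, and Theorem 3 contains Theorem 1.

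We may assume that all $a_i,b_i$ have norm at most $\min\{1,\|e\|/2\}$. We call them *directions* of the first and second type. Every direction is linearly independent of $e$. Since $a_i/2$ is the midpoint of $e+a_i$ and $-e$, it lies in $S_1$. Consequently $v/2\in C$ for every direction $v$. Also $rv+r'v'\in S$ whenever $v,v'$ have different types and $r,r'\in(0,\frac12]$.

If $se+ra_i+r'b_j\in C$ with $r,r'\ge0$, then

$$r<t(1+|s|),\qquad r'<1.\tag{10}$$

The second bound holds because $b_j\notin C_2$. For the first, $ra_i/(1+|s|)$ is a convex combination of $se+ra_i$ and one of $\pm e$, whereas $ta_i\notin C_1$. From (10) we get $\|se+ra_i\|\ge(|s|-1)\|e\|/2$. So on bounded subsets of $C$, the coefficients $s,r,r'$ are bounded uniformly in $i$ and $j$.

Adding an affine function to $h$ does not change $D$. We may therefore assume that

$$h(0)=0<h(se)\qquad\text{whenever }s\ne0\text{ and }se\in C.\tag{11}$$

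Then, for $u\in C$ and $z\in S$,

$$D(0,z)-D(u,z)=\langle\nabla h(z),u\rangle-h(u).\tag{12}$$

Fix a number

$$\Lambda>\frac{t\,h(e)}{1-t}.\tag{13}$$

*The starting point.* Let $w=(a_1+b_1)/2\in S$. If $se+rw\in C$, then $0\le r<2$. Indeed, $r<0$ would imply $0\in S_2$, contrary to $b_i\to0$ and $b_i\notin C_2$.

Take $\alpha>\Lambda+h(w)$, and minimize $h(se+rw)-\alpha r$ over this plane section of $C$. Since $r$ is bounded and (11) holds, the function has no direction of recession. So it has a minimizer $z^0$.

At a boundary point of $C$, the derivative of $h$ toward an interior point is $-\infty$ [18, Theorems 23.3 and 26.1]. Hence $z^0\in S$, $\langle\nabla h(z^0),e\rangle=0$ and $\langle\nabla h(z^0),w\rangle=\alpha$. By (12), $D(0,z^0)>\Lambda$.

The set

$$\Omega=\{z\in S:\ \langle\nabla h(z),e\rangle=0,\ D(0,z)\le D(0,z^0)\}$$

is bounded by (K3). Let $B$ be the intersection of $C$ with the closed ball of centre $0$ and radius $1+\sup_{z\in\Omega}\|z\|$. Let $K$ bound the coefficients $|s|,r,r'$ in (10) on $B$. By (12) with $u=v/2$,

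$$\sup_{z\in\Omega}\langle\nabla h(z),v\rangle<\infty\qquad\text{for each direction }v.\tag{14}$$

For directions $v,v'$ of different types, put

$$\Pi(v)=\mathbb Re+\mathbb R_+v,\qquad W(v,v')=\mathbb Re+\mathbb R_+v+\mathbb R_+v'.$$

**Lemma 5.** *Let $v$ be a direction. Let $z_i=s_ie+r_iv+\zeta_i\in\Omega$, where $r_i\ge0$, $\zeta_i\to0$ and $\limsup\langle\nabla h(z_i),\zeta_i\rangle\le0$. Then $\liminf D(u,z_i)=0$ for some $u\in\Pi(v)\cap B$.*

*Proof.* Along a subsequence, $z_i\to u=se+rv\in B$ and $r_i\to r$. The numbers $\alpha_i=\langle\nabla h(z_i),v\rangle$ are bounded above by (14), and

$$D(u,z_i)=h(u)-h(z_i)+\alpha_i(r_i-r)+\langle\nabla h(z_i),\zeta_i\rangle.$$

It suffices to show that $\limsup\alpha_i(r_i-r)\le0$. This is clear if $r=0$. If $r>0$, the inequality

$$0\le D(0,z_i)=-h(z_i)+\alpha_ir_i+\langle\nabla h(z_i),\zeta_i\rangle$$

shows that $\alpha_i$ is also bounded below, and the claim follows. □

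### 5.2. Perturbation of the objective

Put $|F|_*=\sup_x|F(x)|/(1+\|x\|)$. Let $\mathcal F$ be the set of convex functions $F:\mathbb R^d\to[0,\infty)$ that are invariant under translation along $e$ and satisfy $F(0)=0$ and $|F|_*<\infty$. This set is complete for $|\cdot|_*$. Its members are Lipschitz, being convex with linear growth.

For $F\in\mathcal F$, let $z_F^n$ be the sequence (9) started at $z^0$. For $y\in S$, the closed convex function $D(\cdot,y)$ has a unique minimizer, hence bounded level sets. So $z^n_F$ exists and is unique. It lies in $S$ for the same reason as $z^0$, and

$$\nabla h(z_F^{n-1})-\nabla h(z_F^n)\in\partial F(z_F^n).\tag{15}$$

The values $F(z^n_F)$ are nonincreasing. If $u\in C$ and $F(u)=0$, the three-point identity gives

$$F(z^n_F)\le D(u,z_F^{n-1})-D(u,z_F^n).$$

Subgradients of $F$ are orthogonal to $e$. It follows that $z^n_F\in\Omega$ and $\sum F(z^n_F)<\infty$. Also, for each zero $u\in C$ of $F$, the sequence $D(u,z_F^n)$ decreases to a limit, which we denote by $E_F(u)$.

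For fixed $n$, the map $F\mapsto z_F^n$ is continuous on $\mathcal F$. This follows by induction on $n$. When $F_i\to F$, the convex functions minimized in (9) converge uniformly on bounded subsets of $C$, and their limit has a unique minimizer.

Below, a *cone* is a closed convex cone containing $\mathbb Re$. We say that $F\in\mathcal F$ is *adapted* to a cone $Q$ if, for some $c>0$, we have $F\ge c\,d_Q$ everywhere, with equality on an open set containing $Q\cap B$.

**Lemma 6.** *Let $F$ be adapted to $Q$, let $u\in Q\cap B$, and let $\eta>0$. For all sufficiently small $\delta>0$, the following holds. If $Q'$ is any cone containing $u$ such that $F<\delta$ on $Q'\cap B$, then*

$$F'=(F-\delta)_++\delta\,d_{Q'}$$

*is adapted to $Q'$, satisfies $|F'-F|_*\le\delta$, and*

$$E_{F'}(u)\le E_F(u)+\eta,\qquad E_{F'}(0)\ge E_F(0)-E_F(u)-\eta.\tag{16}$$

*Proof.* Clearly $F'\in\mathcal F$ and $|F'-F|_*\le\delta$. Also $F'\ge\delta d_{Q'}$, with equality on the open set $\{F<\delta\}$. So $F'$ is adapted to $Q'$.

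Let $U\supset Q\cap B$ be an open set on which $F=c\,d_Q$. By compactness, $\{z\in B:F(z)<\gamma\}\subset U$ for some $\gamma>0$. Choose $N$ such that $F(z_F^N)<\gamma$ and $D(u,z^N_F)<E_F(u)+\eta$.

Write $y^n=z^n_{F'}$. By continuity, for all small $\delta$ and independently of $Q'$,

$$F'(y^N)+\delta<\gamma,\qquad D(u,y^N)<E_F(u)+\eta,$$

$$D(0,y^N)-D(u,y^N)>E_F(0)-E_F(u)-\eta.$$

The first inequality in (16) follows.

For $n\ge N$ we have $F(y^n)\le F'(y^n)+\delta<\gamma$, so $y^n\in U$. On $U$, the function $F'$ equals $(c\,d_Q-\delta)_++\delta d_{Q'}$. This is nonincreasing in the direction $u$, because $u\in Q\cap Q'$. By (15), $\langle\nabla h(y^n),u\rangle$ is therefore nondecreasing for $n\ge N$. By (12),

$$D(0,y^n)\ge D(0,y^n)-D(u,y^n)\ge D(0,y^N)-D(u,y^N),$$

which proves the second inequality. □

The next two lemmas pass from $\Pi(v)$ to $W(v,v')$ and then to $\Pi(v')$, with an arbitrarily small loss in $E_F(0)$.

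**Lemma 7.** *Let $F$ be adapted to $\Pi(v)$.*

- *(i) There is $u\in\Pi(v)\cap B$ with $E_F(u)=0$.*
- *(ii) Let $\eta>0$. For every sufficiently short direction $v'$ of the other type, there is $F'$ adapted to $W(v,v')$ with $|F'-F|_*\le\eta$ and $E_{F'}(0)\ge E_F(0)-\eta$.*

*Proof.* (i) The sequence $F(z^n_F)$ is nonincreasing and summable, so $d_{\Pi(v)}(z^n_F)=o(1/n)$. Since $F$ is Lipschitz, (15) gives $\|\nabla h(z^n_F)\|=O(n)$. Apply Lemma 5, with $\zeta_n$ equal to $z^n_F$ minus its Euclidean projection onto $\Pi(v)$.

(ii) Take $\delta\le\eta$ from Lemma 6 for this $u$. Every point of $W(v,v')\cap B$ is within $K\|v'\|$ of $\Pi(v)$. The set $B$ is compact and $F$ vanishes on $\Pi(v)\cap B$. Hence $F<\delta$ on $W(v,v')\cap B$ when $\|v'\|$ is small, and Lemma 6 applies. □

**Lemma 8.** *Let $F$ be adapted to $W(v,v')$ and let $0<\eta\le1$. There is $F'$ adapted to $\Pi(v')$ with $|F'-F|_*\le2\eta$ and $E_{F'}(0)\ge E_F(0)-4\eta$.*

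*Proof.* For $0\le\tau\le1$, define the nested cones

$$Q_\tau=\{se+rv+r'v':\ s\in\mathbb R,\ r,r'\ge0,\ r\le\tau(r+r')\}.$$

Then $Q_1=W(v,v')$ and $Q_0=\Pi(v')$.

*Step 1.* There is $\tau\in(0,1)$ such that

$$\text{for each }z\in\Omega\cap Q_\tau\text{ there is }u\in Q_0\cap B\text{ with }D(u,z)<\eta.\tag{17}$$

Otherwise we could find points $z_i=s_ie+r_iv+r_i'v'\in\Omega\cap Q_{1/i}$ for which no such $u$ exists. Then $0\le r_i\le2K/i$. By (14), Lemma 5 applies to the direction $v'$ with $\zeta_i=r_iv$, a contradiction.

*Step 2.* Fix this $\tau$, and put

$$\hat u=\tfrac12(\tau v+(1-\tau)v')\in Q_\tau\cap S\cap B,\qquad G=\{z\in\Omega:D(\hat u,z)\le E_F(\hat u)+1\}.$$

By Lemma 1(ii), $G$ is a compact subset of $S$. So $\nabla h$ is uniformly continuous near $G$. For a large integer $J$ we therefore have

$$y\in G,\ \|u-y\|\le4K/J\quad\Longrightarrow\quad u\in B,\ D(u,y)\le\eta/J.\tag{18}$$

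Let $\tau_j=1-j(1-\tau)/J$. We construct $F_0=F,F_1,\dots,F_J$, with $F_j$ adapted to $Q_{\tau_j}$, such that

$$|F_j-F|_*\le\frac{j\eta}J,\qquad E_{F_j}(\hat u)\le E_F(\hat u)+\frac{j\eta}J,\qquad E_{F_j}(0)\ge E_F(0)-\frac{2j\eta}J.\tag{19}$$

Suppose that $F_j$ is given. Since $D(\hat u,z^n_{F_j})$ is nonincreasing, Lemma 1(ii) gives a cluster point $y_j\in S$ of $\{z^n_{F_j}\}$. It satisfies

$$y_j\in G\cap Q_{\tau_j},\qquad E_{F_j}(u)=D(u,y_j)\quad\text{for all }u\in Q_{\tau_j}\cap B.\tag{20}$$

If $j<J$, write $y_j=se+rv+r'v'$ and put

$$u_j=y_j+\min\{r,(r+r')/J\}\,(v'-v).$$

Then $u_j\in Q_{\tau_{j+1}}$ and $\|u_j-y_j\|\le4K/J$. By (18) and (20), $u_j\in B$ and $E_{F_j}(u_j)\le\eta/J$.

The function $F_j$ vanishes on $Q_{\tau_{j+1}}\cap B$. Apply Lemma 6 with $Q'=Q_{\tau_{j+1}}$ and tolerance $\eta/J$, choosing $\delta\le\eta/J$ small enough for both $u_j$ and $\hat u$. The resulting function $F_{j+1}$ satisfies (19).

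*Step 3.* By (17) and (20) with $j=J$, there is $u\in Q_0\cap B$ with $E_{F_J}(u)<\eta$. Apply Lemma 6 once more, with $Q'=Q_0$, tolerance $\eta$ and $\delta\le\eta$. □

### 5.3. End of the proof of Theorem 4

Put $v_0=a_1$, $v_1=b_1$ and $F_0=d_{W(v_0,v_1)}$. Since $z^0\in W(v_0,v_1)$, the sequence $z^n_{F_0}$ is constant, and $E_{F_0}(0)>\Lambda$. Lemma 8 gives $F_1$ adapted to $\Pi(v_1)$ with $E_{F_1}(0)>\Lambda$. Put $\rho_0=1$.

Suppose that $F_k$ is adapted to $\Pi(v_k)$ and that $E_{F_k}(0)>\Lambda$. By Lemma 7(i), there are $u_k\in\Pi(v_k)\cap B$ and $n_k\ge k$ such that

$$D(u_k,z_F^{n_k})<1/k,\qquad D(0,z_F^{n_k})>\Lambda\tag{21}$$

for $F=F_k$. By continuity, there is $0<\rho_k\le\rho_{k-1}/2$ such that (21) holds for every $F\in\mathcal F$ with $|F-F_k|_*\le\rho_k$.

Lemmas 7(ii) and 8 now give a direction $v_{k+1}$ of the other type and a function $F_{k+1}$ adapted to $\Pi(v_{k+1})$, such that

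$$\|v_{k+1}\|\le1/k,\qquad|F_{k+1}-F_k|_*\le\rho_k/2,\qquad E_{F_{k+1}}(0)>\Lambda.$$

The functions $F_k$ converge to some $F\in\mathcal F$ with $|F-F_k|_*\le\rho_k$ for all $k\ge1$. So $F$ satisfies (21) for all $k\ge1$. It is convex and Lipschitz, and it is minimal at $0\in C$.

Suppose that $z_F^n\to\bar z$. Write

$$y_k=z_F^{n_k},\qquad u_k=s_ke+r_kv_k,\qquad\alpha_k=\langle\nabla h(y_k),v_k\rangle.$$

By Lemma 1(i), $u_k\to\bar z$. Since $0\le r_k\le K$ and $v_k\to0$, we have $\bar z\in\mathbb Re$. By (12) and (21),

$$\alpha_kr_k\ge D(0,y_k)+h(u_k)-1/k.\tag{22}$$

For odd $k$, the direction $v_k$ is of the second type, so $r_kv_k\in C$. By (12), $\alpha_kr_k\le D(0,y_k)+h(r_kv_k)$. With (22), this gives $h(u_k)\le h(r_kv_k)+1/k$, and hence $h(\bar z)\le0$. By (11), $\bar z=0$. Thus $s_k\to0$ along the whole sequence.

For even $k$, the direction $v_k$ is of the first type, so $e+v_k\in C$. By (12), $\alpha_k\le D(0,y_k)+h(e+v_k)$. Multiplying by $r_k$ and using (22), we obtain

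$$(1-r_k)D(0,y_k)\le r_kh(e+v_k)-h(u_k)+1/k.$$

By (10), $\limsup r_k\le t$ along even $k$. Together with (21), this yields $(1-t)\Lambda\le t\,h(e)$, which contradicts (13). Hence $\{z^n_F\}$ does not converge. □

**Corollary 1.** *Let $C$ be any closed convex set with nonempty interior, and let $h$ be any kernel on $C\times C$. Algorithm (3) converges on all problems satisfying Assumptions 1 and 2 if and only if $C$ satisfies (N).*

*Proof.* If $C$ is locally polyhedral, both statements hold by Proposition 1 and Theorem 3. Otherwise apply Theorem 4. □

Thus the sets satisfying (N) form the largest class of domains that is closed under products and on which Theorem 1 holds without (B).

## 6. Application to Quadratic and Conic Constraints

*Convex analytic constraints.* Let $C=\{x:c_i(x)\le0,\ i=1,\dots,l\}$, where the $c_i$ are convex and real analytic on $\mathbb R^d$. Assume that $c_i(\tilde x)<0$ for all $i$ at some point $\tilde x$. This covers convex quadratic constraints and geometric programs in convex form. Take

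$$h(x)=\tfrac12\|x\|^2-\sum_{i=1}^l\sqrt{-c_i(x)}.$$

This function is strongly convex and satisfies (K1) and (K3). It satisfies (K2) because

$$\langle\nabla h(x)-x,\,x-\tilde x\rangle\ge\sum_{i=1}^l\frac{c_i(x)-c_i(\tilde x)}{2\sqrt{-c_i(x)}}.$$

If $\nabla g$ is $L$-Lipschitz, then $Lh-g$ is convex. Theorem 3 therefore applies to every solvable convex problem (1) with such a $g$.

*Products of balls.* The constraints $\|x_i\|\le1$ on blocks $x_i$ occur in the duals of total variation and group sparsity problems. Take $h(x)=-\sum_i\sqrt{1-\|x_i\|^2}$ and $f=0$. With $\theta^0=\nabla h(x^0)$, iteration (2) becomes

$$\theta^n=\theta^{n-1}-\lambda\nabla g(x^{n-1}),\qquad x_i^n=\frac{\theta_i^n}{\sqrt{1+\|\theta^n_i\|^2}}.$$

Condition (B) fails as soon as one block has dimension at least two. Nevertheless, $\{x^n\}$ converges to a solution for every convex $g$ with $L$-Lipschitz gradient and every $\lambda\in(0,1/L]$.

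*Conic constraints.* Here the answer depends on the cone.

**Corollary 2.**

- *(i) On $\mathcal L^k\times\mathbb R_+^l$, the conclusions of Theorem 3 hold for every kernel.*
- *(ii) Let $C$ be $\mathcal L^k\times\mathcal L^l$ with $k,l\ge3$, or the cone of positive semidefinite matrices of order $n\ge4$. For every kernel on $C$, there is a solvable convex problem for which an exact Bregman proximal sequence with unit steps does not converge.*

*Proof.* Part (i) follows from Proposition 1. The first case of (ii) follows from Example 1 and Theorem 4.

For matrices, let $\mathcal A$ be the affine space of block diagonal matrices $\operatorname{diag}(Y_1,Y_2,I_{n-4})$, with $Y_1,Y_2$ symmetric of order two. It meets $S$, and $C\cap\mathcal A$ is affinely isomorphic to $\mathcal L^3\times\mathcal L^3$. The restriction of $h$ to $C\cap\mathcal A$ is a kernel. In particular, (K2) holds because the derivatives from boundary points toward interior points are $-\infty$. Take the function $F$ given by Theorem 4 on $\mathcal A$, and extend it by $+\infty$. □

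## 7. Conclusion

The inexact BPG algorithm converges for all solvable convex problems on any domain satisfying (M), with no need for Bregman's boundary condition. The cases $g=0$ and $f=0$ give the same conclusion for the Bregman proximal point algorithm and for mirror descent on relatively smooth functions. On a product of two sets that are not locally polyhedral, (M) is necessary and sufficient, so convergence on all convex problems does not depend on the kernel.

We do not claim that (M) is necessary for domains that are not such products. As in [1], the kernel must be finite on the closed domain, which excludes logarithmic barriers.

## References

[1] S. Kabbadj, "Inexact version of Bregman proximal gradient algorithm," *Abstract and Applied Analysis*, vol. 2020, 2020.

[2] H. H. Bauschke, J. Bolte, and M. Teboulle, "A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications," *Mathematics of Operations Research*, vol. 42, no. 2, pp. 330–348, 2017.

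[3] L. M. Bregman, "The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming," *USSR Computational Mathematics and Mathematical Physics*, vol. 7, no. 3, pp. 200–217, 1967.

[4] Y. Censor and S. A. Zenios, "Proximal minimization algorithm with D-functions," *Journal of Optimization Theory and Applications*, vol. 73, no. 3, pp. 451–464, 1992.

[5] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," *SIAM Journal on Optimization*, vol. 3, no. 3, pp. 538–543, 1993.

[6] L. Yang and K.-C. Toh, "Inexact Bregman proximal gradient method and its inertial variant with absolute and partial relative stopping criteria," arXiv:2109.05690.

[7] E. Pauwels, "On the nature of Bregman functions," arXiv:2302.02689, version of February 2023.

[8] S. Pan and J.-S. Chen, "Proximal-like algorithm using the quasi D-function for convex second-order cone programming," *Journal of Optimization Theory and Applications*, vol. 138, 2008.

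[9] J.-S. Chen and S. Pan, "An entropy-like proximal algorithm and the exponential multiplier method for convex symmetric cone programming," *Computational Optimization and Applications*, vol. 47, 2010.

[10] H. Chen and A. M.-C. So, "On the iterate convergence of Bregman projected gradient method," arXiv:2608.05035, 2026.

[11] H. Chen, J. Fan, and A. M.-C. So, "A unified framework for iterate convergence of Bregman proximal methods," arXiv:2608.05536, 2026.

[12] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," arXiv:2001.07999, 2020.

[13] C. A. Akemann, G. C. Shell, and N. Weaver, "Locally nonconical convexity," arXiv:math/0005194, 2000.

[14] G. C. Shell, "On the geometry of locally nonconical convex sets," *Geometriae Dedicata*, vol. 75, pp. 187–198, 1999.

[15] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, pp. 591–597, 1967.

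[16] M. N. Bùi and P. L. Combettes, "Bregman forward-backward operator splitting," arXiv:1908.03878, 2019.

[17] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Analysis*, vol. 57, no. 1, pp. 35–61, 2004.

[18] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, USA, 1970.
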